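# Inferential and Differential: The Price of Having Both

Claude

*Autonomous unpublished manuscript*

## Abstract

A data publisher can be held to two kinds of privacy requirement. *Differential privacy* limits the effect of one record on the release. *Inferential privacy* limits the probability with which a sensitive fact can be inferred, including inference from other people's records. We determine the worst-case loss of accuracy caused by imposing both.

We first show that the two requirements conflict: two accurate mechanisms, one for each, need not have a comparably accurate common replacement. We then show that the conflict is limited for every prior, query and error metric. Any differentially private mechanism can be post-processed to satisfy $N$ inferential constraints, up to relative slack $\eta$ and additive slack $\tau$. Its error is then $O(\log(N/\tau)/(\eta\tau))$ times the sum of its original error and that of the best inferentially private mechanism. For $\tau\le\eta$ and $N\ge\mathrm{poly}(1/\tau)$, this factor is optimal in all three parameters, even for a histogram and even among mechanisms that are not post-processings.

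## 1. Introduction

Statistics on medical and census records are now often released under differential privacy. Wang, Wang, Fu and Wong [18] showed that this leaves one risk untouched. Two noisy counts can reveal that nearly everyone in Alice's group has HIV, and hence that Alice probably does. They argued that privacy law requires such inference to be limited, and designed mechanisms for that purpose. Those mechanisms are not differentially private, so a publisher who needs both protections faces the following problem.

**Example 1.** A hospital publishes patient counts by district. One regulation demands differential privacy. Another demands that no reader can attribute HIV to a named patient with probability above 1%. The hospital has an accurate mechanism $K$ for the first regulation and an accurate mechanism $M$ for the second.

Publishing both outputs may violate both regulations. The hospital could synthesize a table from the output of $K$ and give it to $M$, but then $M$ protects the synthetic patients instead of the real ones. The opposite order has the same defect for $K$. Must there be any accurate mechanism that complies with both?

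### 1.1 One Requirement vs Two

A table has $n$ records, each with quasi-identifiers $QI$ and a sensitive attribute $SA$ with domain $\{x_1,\dots,x_m\}$. A *mechanism* is a randomized map from tables to a countable set of outputs.

**Definition 1 (Differential privacy [7]).** A mechanism $K$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[K(T)\in O]\le e^{\varepsilon}\Pr[K(T')\in O]+\delta$$
for all sets $O$ of outputs and all tables $T,T'$ that differ in one record. We omit $\delta$ when it is zero.

The adversary has a prior distribution on tables and knows the mechanism. The next definition is that of [18], with the inference probability computed from this prior.

**Definition 2 ($F'$-privacy).** Given thresholds $f'_1,\dots,f'_m$, a mechanism is $F'$-private if $\Pr[t\text{ has }x_i\mid o]\le f'_i$ for every individual $t$, every $i$, and every output $o$ of positive probability.

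The prior is arbitrary. It may, for example, treat disease rates as unknown, so that the adversary learns about Alice from other records. Some prior has to be fixed, because useful inferential privacy against all priors is impossible [8, 12].

Let $\alpha$ be the error achievable under differential privacy and $\beta$ the error achievable under inferential privacy. Satisfying both costs at least $\max\{\alpha,\beta\}$. We ask how much more it can cost.

### 1.2 Contributions

We begin with two conflicts between the requirements.

- (Section 2.1) There are count queries for which satisfying both costs $\Omega(\log n)(\alpha+\beta)$. This remains true if the threshold for HIV is relaxed from 1% to 90%.
- (Section 2.2) If the thresholds must hold without exception against an adversary who learns one other record, the factor can be $\Omega(n/\log n)$.

Our main result bounds the conflict in general.

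- (Sections 3–5) Let $K$ be any mechanism, and let $M$ satisfy $N$ inferential constraints. We give a post-processing of $K$ that satisfies these constraints with relative slack $\eta$ and additive slack $\tau$. Its error is
$$O\!\left(\frac{\log(N/\tau)}{\eta\tau}\right)(\alpha+\beta).$$
Nothing is assumed about correlations, the query or the metric, and $\varepsilon$ and $\delta$ do not change. For root mean squared Euclidean error, the factor improves to its square root. For $F'$-privacy with a fixed domain, fixed thresholds and fixed slack, the worst-case factor is therefore $\Theta(\log n)$.
- (Section 6) Auxiliary information with $L$ possible values multiplies the factor by about $L$, provided a small failure probability is allowed.
- (Section 7) A matching lower bound shows that the dependence on $N$, $\eta$, $\tau$ and $L$ cannot be improved.

### 1.3 Related Work

Inference from differentially private statistics was studied by Cormode [6] as well as in [18]. Clifton and Tassa [5] argue that both traditions have a place.

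The usual way to obtain both guarantees is to reduce $\varepsilon$ until differential privacy implies the inferential one. Ghosh and Kleinberg [9] analyze this for positively affiliated and for weakly correlated priors. Song et al. [16] and Bai et al. [1] calibrate noise to correlations in the Pufferfish framework [13]. Bai et al. also show that Pufferfish mechanisms must satisfy differential-privacy-style inequalities in order to compose linearly, which is a further reason to want both. Under strong correlation, this route divides $\varepsilon$ by as much as $n$, and it gives no comparison with the best inferentially private mechanism.

Two works are closest to ours. Shokri [15] gives a linear program for protecting one user's secret under both differential privacy and a bound on average inference error. He reports that, on location data, the joint mechanism costs no more than the costlier of the separate ones. Section 2 shows that this fails in general for thresholds on the posterior. Wang, Basciftci and Ishwar [19] characterize when a mechanism that sees only the query answer can be strictly worse than one that sees all the data. Our theorem, with $\alpha=0$, bounds this gap for posterior thresholds. We know of no earlier general bound on the joint error in terms of the separate errors.

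We borrow several ideas from probability. Placing the observation at a random position of a reversible chain is due to Besag and Clifford [3]. Pairing a forward and a backward martingale is due to Lyons and Zheng [14]. The Euclidean improvement uses Ball's Markov type inequality [2]. The example in Section 2.1 is modeled on the "Ponzi scheme" flows of Block and Weinberger [4].

## 2. Analyzing the Conflict

In this section $SA$ takes the sensitive value HIV and two non-sensitive values, 0 and 1. The $QI$ values are fixed and public.

For counts over disjoint cells we use the *geometric mechanism* [10]. It adds to each count an independent integer $\xi$ with probability proportional to $e^{-\varepsilon|\xi|/2}$. It is $\varepsilon$-differentially private, and
$$\mathbb E\,\xi^2\le 8/\varepsilon^2,\qquad \Pr[|\xi|\ge t]\le 2e^{-\varepsilon t/2}.\tag{1}$$

### 2.1 On the Loss of Accuracy

When other records suggest that Alice is at risk, a publisher can cancel the suggestion by understating it exactly when Alice is ill. Differential privacy forbids this use of Alice's record. The next theorem shows that there may be no equally accurate substitute.

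**Theorem 1 (Logarithmic conflict).** Fix $0<f\le 1/2$ and $0<\varepsilon\le1$. There is $c>0$ such that, for infinitely many $n$, some prior, some disjoint count queries and some $w\ge1$ have the following properties. Here error means expected maximum error over the counts.

1. An $\varepsilon$-differentially private mechanism has error at most $w$.
2. A mechanism with error at most $w$ keeps everyone's posterior probability of HIV at most $f$.
3. Every 1-differentially private mechanism with error at most $cw\ln n$ has an output under which some individual has HIV with probability at least 0.95.

*Proof.* Let $\rho=f/100$, let $k$ be a large integer, and put
$$G=\lceil5\rho^{-k}\rceil,\qquad w=\lceil(2/\varepsilon)(1+\ln 2G)\rceil.$$
There are $G$ independent groups. Group $j$ has a level $r_j\in\{0,\dots,k\}$, with $\Pr[r_j=r]=\rho^r/H$ for the normalizing constant $H\le1/(1-\rho)$.

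The group contains $wk$ ordinary records. The first $wr_j$ have value 1 and the rest have value 0. It also contains one target record. The target has HIV with probability 0.99 if $r_j\ge1$, and with probability zero if $r_j=0$. A target without HIV has value 0. Let $s_j$ indicate that the target has HIV. The queries count the 1s in each group.

By (1), the geometric mechanism has error at most $\int_0^\infty\min\{1,2Ge^{-\varepsilon t/2}\}\,dt\le w$. This proves the first claim.

For the second, publish $w(r_j-s_j)$ for every $j$. For $0\le i\le k$,
$$\Pr[s_j=1,\ r_j-s_j=i]\le\rho^{i+1}/H,\qquad \Pr[s_j=0,\ r_j-s_j=i]\ge0.01\rho^i/H.$$
The groups are independent, so each posterior probability of HIV is at most $100\rho=f$.

For the third, take a 1-differentially private mechanism with error at most $wk/200$. Let $J$ be a group with the largest reported count. With probability at least 0.99, all errors are below $wk/2$. With probability at least $1-e^{-5/H}>0.99$, some group has level $k$. When both events hold, $r_J\ge1$.

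Now fix $j$. Each table with $r_j\ge1$ and $s_j=0$ differs in one record from a table with $s_j=1$ that is 99 times as likely. Hence
$$\Pr[J=j,\ r_j\ge1,\ s_j=0]\le(e/99)\Pr[J=j,\ s_j=1].$$
Summing over $j$ gives $0.98\le(1+e/99)\Pr[s_J=1]$, so $\Pr[s_J=1]>0.95$. Since $J$ is a function of the output, some output has the required posterior.

Finally, $n=G(wk+1)$, so $\ln n\le2k\ln(1/\rho)$ for large $k$. Take $c=1/(400\ln(1/\rho))$. ∎

### 2.2 On a Single Corrupted Record

In a corruption attack [17], the adversary learns the $SA$ values of some other records. One such record can force the publisher to choose between the two requirements.

**Theorem 2 (Nearly linear conflict).** Fix $0<\varepsilon\le1$. For infinitely many $n$, some prior and some disjoint count queries have the following properties. Here error means expected total absolute error.

1. An $\varepsilon$-differentially private mechanism has error $O(\log n)$.
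2. A mechanism with error $O(\log n)$ keeps everyone's probability of HIV at most $1/2$, given the output and the value of any one other record.
3. Every 1-differentially private mechanism with error at most $n/20000$ has an output which, together with a value of one other record, gives Alice probability at least 0.98 of having HIV.

*Proof.* Take $D$ pairs of wards, with $w=\lceil(4/\varepsilon)\ln4D\rceil$ records in each ward. All records in a ward share one uniform bit, independently across wards. Let $v$ be the vector of these bits, and let $I$ be an independent, uniformly chosen pair.

There are also $D$ contact records. The $I$-th has value 1 and the others have value 0. Alice has HIV if the two bits of pair $I$ differ, and value 0 otherwise. Thus $n=2Dw+D+1\le4Dw$. The queries count the 1s in each ward.

For the first claim, round each answer of the geometric mechanism to the nearer of $0$ and $w$. By (1), the error is at most $4Dwe^{-\varepsilon w/4}\le w$.

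For the second, publish $I$ and the exact counts outside pair $I$, and answer zero inside it. The error is at most $2w$. One further record reveals at most one bit of pair $I$, so Alice's probability stays $1/2$. Nobody else can have HIV.

For the third, round the answers to obtain a guess for each bit. A wrong guess contributes at least $w/2$ to the error, which is at most $Dw/5000$. So the expected fraction of misread pairs is at most $1/2500$.

The tables $(v,i)$ and $(v,j)$ differ in at most three records. Therefore
$$\Pr[\text{pair }i\text{ is misread on }(v,i)]\le e^3\Pr[\text{pair }i\text{ is misread on }(v,j)].$$
Averaging over $v,i,j$ shows that pair $I$ is misread with probability at most $e^3/2500<0.01$.

Guess Alice's status from the output and $I$. The guess "HIV" is made correctly with probability at least 0.49, and wrongly with probability at most 0.01. Hence $\Pr[\text{HIV}\mid o,I=i]\ge0.98$ for some $o$ and $i$. The event $I=i$ says exactly that contact record $i$ has value 1. ∎

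The event exploited here is rare: a given contact record has value 1 with probability $1/D$. The additive slack introduced next accounts for such events.

## 3. Problem Statement

We now state the general problem, which includes both settings of Section 2.

### 3.1 Preliminaries

A *world* $X$ is drawn from a prior $\pi$ on a finite set $\Omega$. The world determines the table. It may contain more, such as population parameters or facts about people outside the table. We write $K(X)$ for the output of $K$ on the table of $X$.

A *post-processing* of $K$ applies a randomized map to the output of $K$, without further access to the table. It inherits every differential privacy guarantee of $K$, on all tables.

### 3.2 Privacy Specification

**Definition 3 (Inferential constraint).** A *constraint* is a triple $(A,C,f)$ with $A\subseteq C\subseteq\Omega$ and $0\le f\le1$. A mechanism satisfies it *with slack* $(\eta,\tau)$ if
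$$\Pr[X\in A\mid o]\le(1+\eta)f\,\Pr[X\in C\mid o]+\tau$$
for every output $o$ of positive probability. It satisfies the constraint *exactly* if this holds with $\eta=\tau=0$.

Exact satisfaction means that an adversary who sees the output and learns $C$ believes $A$ with probability at most $f$.

$F'$-privacy consists of $nm$ constraints with $C=\Omega$. A lower bound on a posterior is a constraint on the complementary event, so two-sided bounds on the change from prior to posterior are included.

### 3.3 Utility Metrics

A query $Q$ maps tables to a metric space with distance $d$. It may be a whole workload, and it need not be linear. Each output $o$ carries an answer $\hat o$. For $Y=K(X)$, define
$$\mathrm{err}(K)=\mathbb E\,d(Q(X),\hat Y).$$
For answers in Euclidean space, also define $\mathrm{rms}(K)=\big(\mathbb E\|Q(X)-\hat Y\|_2^2\big)^{1/2}$. We assume that the errors under discussion are finite. Section 5.3 treats accuracy on individual tables.

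### 3.4 Problem Description

**Definition 4 (Price).** $\mathrm{Price}(N,\eta,\tau)$ is the infimum of the numbers $P$ with the following property. Take any prior, query and metric, any set of at most $N$ constraints, any 1-differentially private $K$, and any $M$ that satisfies the constraints exactly. Then some 1-differentially private mechanism satisfies them with slack $(\eta,\tau)$ and has error at most $P\cdot(\mathrm{err}(K)+\mathrm{err}(M))$.

In Sections 4–6, $K$ is an arbitrary mechanism, $M$ satisfies $N\ge1$ constraints exactly, and $0<\eta,\tau\le1/2$.

## 4. Validating a Bucket of Outputs

Bucketization hides a record among $S$ records. We will hide the output of $K$ among $S$ possible outputs of $K$. These outputs should have nearby answers, and their posteriors should satisfy every constraint on average. Section 4.1 generates such a bucket and Section 4.2 tests it.

### 4.1 Alternating Walk

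Let $\nu$ be the law of $K(X)$. A *step* from an output $y$ with $\nu(y)>0$ consists of four draws:
$$U\sim\Pr[X=\cdot\mid K(X)=y],\quad Z\sim M(U),\quad V\sim\Pr[X=\cdot\mid M(X)=Z],\quad y'\sim K(V).$$
The worlds $U$ and $V$ are simulated, so a step does not read the real table. A *walk* is a sequence of $S$ steps,
$$Y_0,\ U_1,Z_1,V_1,\ Y_1,\ \dots,\ U_S,Z_S,V_S,\ Y_S.$$
Its *bucket* is $(Y_1,\dots,Y_S)$. Let $\mathbf P$ and $\mathbf E$ denote probability and expectation for a walk with $Y_0\sim\nu$.

**Lemma 1 (Reversibility).** Under $\mathbf P$, each $Y_t$ has law $\nu$, and the walk has the same law as its reversal. Moreover:

1. Given everything before it, $V_t$ has law $\Pr[X=\cdot\mid M(X)=Z_t]$.
2. Given everything after it, $V_t$ has law $\Pr[X=\cdot\mid K(X)=Y_t]$.

*Proof.* A step started from $\nu$ takes the values $(y,u,z,v,y')$ with probability
$$\frac{\pi(u)K(y\mid u)M(z\mid u)\cdot\pi(v)K(y'\mid v)M(z\mid v)}{\Pr[M(X)=z]}.$$
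This is unchanged when $(y,u)$ and $(y',v)$ are exchanged. Stationarity and reversibility follow by the Markov property. Statement 1 is the definition of a step. Under reversal $V_t$ takes the role of a draw $U$, which gives statement 2. ∎

Consequently, we can sample a walk conditioned on $Y_j=y$. Take $S-j$ steps from $y$ for the later part, and take $j$ independent steps from $y$, written in reverse, for the earlier part.

**Lemma 2 (Distance traveled).** For $0\le i\le j\le S$,
$$\mathbf E\,d(\hat Y_i,\hat Y_j)\le2(j-i)\big(\mathrm{err}(K)+\mathrm{err}(M)\big).$$
In the Euclidean case,
$$\mathbf E\|\hat Y_i-\hat Y_j\|_2^2\le4(j-i)\big(\mathrm{rms}(K)+\mathrm{rms}(M)\big)^2.$$

*Proof.* The pairs $(U_t,Y_{t-1})$ and $(V_t,Y_t)$ have the law of $(X,K(X))$. The pairs $(U_t,Z_t)$ and $(V_t,Z_t)$ have the law of $(X,M(X))$. The triangle inequality along
$$\hat Y_{t-1},\ Q(U_t),\ \hat Z_t,\ Q(V_t),\ \hat Y_t$$
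gives both bounds for one step. The first bound then follows by summation.

For the second, we use Ball's argument [2]. The transition operator $\Pi$ of the chain $(Y_t)$ is a self-adjoint contraction on $L^2(\nu)$. For each coordinate $a$ of the answer,
$$\mathbf E\big(a(Y_t)-a(Y_0)\big)^2=2\langle a,(I-\Pi^t)a\rangle\le2t\langle a,(I-\Pi)a\rangle,$$
because $1-x^t\le t(1-x)$ on $[-1,1]$. Now sum over the coordinates. ∎

### 4.2 Forward and Backward Tests

For each constraint $(A,C,f)$, define
$$g=\mathbf 1_A-(1+\eta)f\,\mathbf 1_C,\qquad h(y)=\mathbb E[g(X)\mid K(X)=y].$$
Satisfying the constraint with slack $(\eta,\tau)$ means that $\mathbb E[g(X)\mid o]\le\tau$ for every output $o$. Also define
$$\varphi=1+\eta(\mathbf 1_A-f\mathbf 1_C)>0,\qquad \psi(y)=\mathbb E[1/\varphi(X)\mid K(X)=y],$$
$$\Phi=\prod_{t=1}^S\varphi(V_t),\qquad \Psi=\prod_{t=1}^S\frac1{\varphi(V_t)\,\psi(Y_t)}.$$

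Fix $0<\theta<1$. A walk *fails forward* if $\Phi>N/\theta$ for some constraint. It *fails backward* if $\Psi>N/\theta$ for some constraint. It is *valid* if it does neither.

**Lemma 3 (Failures are rare at one end).** For every $y$ with $\nu(y)>0$,
$$\mathbf P[\text{fails forward}\mid Y_0=y]\le\theta,\qquad \mathbf P[\text{fails backward}\mid Y_S=y]\le\theta.$$

*Proof.* Since $M$ satisfies the constraint exactly, $\mathbb E[\varphi(X)\mid M(X)]\le1$. By Lemma 1(1), each factor of $\Phi$ has mean at most 1 given everything before $V_t$. Hence $\mathbf E[\Phi\mid Y_0]\le1$.

By Lemma 1(2), each factor of $\Psi$ has mean 1 given everything after $V_t$. Hence $\mathbf E[\Psi\mid Y_S]=1$. Apply Markov's inequality and a union bound over the $N$ constraints. ∎

The simulated worlds cancel when $\Phi$ and $\Psi$ are multiplied. This transfers the guarantee of $M$ to the posteriors of $K$.

**Lemma 4 (Validating a bucket).** For every valid walk and every constraint,
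$$\frac1S\sum_{t=1}^Sh(Y_t)\le\frac{4\ln(N/\theta)}{\eta S}.$$

*Proof.* Since $1-x\le-\ln x$,
$$\sum_{t=1}^S\big(1-\psi(Y_t)\big)\le\ln(\Phi\Psi)\le2\ln(N/\theta).\tag{2}$$

Put $\lambda=1-\eta f$. Then $\varphi$ equals $\lambda+\eta$ on $A$, equals $\lambda$ on $C\setminus A$, and equals 1 elsewhere. Let $p_A$ and $p_C$ be the probabilities of $A$ and $C$ given $K(X)=y$. We obtain
$$
\begin{aligned}
1-\psi(y)&=p_A\,\frac{\eta(1-f)}{\lambda+\eta}-(p_C-p_A)\,\frac{\eta f}{\lambda}\\
&=\frac{\eta}{\lambda(\lambda+\eta)}\big(p_A-(\lambda+\eta)fp_C\big)\ \ge\ \frac{\eta}{\lambda(\lambda+\eta)}\,h(y),
\end{aligned}
$$
where the inequality uses $\lambda\le1$. Substitute this into (2) and use $\lambda(\lambda+\eta)\le2$. ∎

## 5. Finding a Valid Bucket

We now turn the tests into a mechanism. Sections 5.1 and 5.2 treat expected error, and Section 5.3 treats error on individual tables.

### 5.1 Algorithm

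A rare output of $K$ may lie mostly on invalid walks. Repeatedly sampling around that output would then distort the posterior of the few valid walks through it. Replacing it by an unrelated output would introduce a dependence on the diameter of the answer space.

Lemma 3 suggests another remedy. After a failure, we move to the end of the walk from which that failure is unlikely, and start again. Set
$$\theta=\frac\tau6,\qquad S=\left\lceil\frac{8\ln(6N/\tau)}{\eta\tau}\right\rceil.\tag{3}$$

> **Algorithm 1: OutputBucketing**
>
> Input: the output $y$ of $K$ on the real table.
>
> 1. If $\nu(y)=0$, return $y$.
> 2. Choose $J$ uniformly from $\{1,\dots,S\}$.
> 3. Sample a walk from $\mathbf P$ conditioned on $Y_J=y$.
> 4. If the walk is valid, return $Y_0$.
> 5. If it fails forward, set $y\leftarrow Y_0$. Otherwise set $y\leftarrow Y_S$.
> 6. Go to Line 2.

Number the executions of Lines 2–5 as rounds $0,1,2,\dots$. The next lemma bounds the contribution of later rounds to each individual walk.

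**Lemma 5 (Pointwise decay).** Let the input be $K(X)$. For every $k\ge0$, every position $j$ and every walk $\omega$,
$$\Pr[\text{round }k\text{ occurs and draws }(j,\omega)]\le(2\theta)^k\,\mathbf P(\omega)/S.$$
Equality holds for $k=0$.

*Proof.* Let $\nu_k(y)$ be the probability that round $k$ occurs and starts from $y$. If $\omega$ has $Y_j=y$, the probability in the lemma equals
$$\frac{\nu_k(y)}{\nu(y)}\cdot\frac{\mathbf P(\omega)}S.$$
It therefore suffices to prove $\nu_k\le(2\theta)^k\nu$. We have $\nu_0=\nu$. If the bound holds for $k$, then Line 5 and Lemma 3 give
$$
\begin{aligned}
\nu_{k+1}(y)&\le(2\theta)^k\big(\mathbf P[\text{fails forward},\,Y_0=y]+\mathbf P[\text{fails backward},\,Y_S=y]\big)\\
&\le(2\theta)^{k+1}\nu(y).\qquad∎
\end{aligned}
$$

In particular, the algorithm stops with probability one on every input. Under the prior, its expected number of rounds is at most $3/2$.

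### 5.2 Privacy and Utility

**Theorem 3 (Compatibility theorem).** Let $K$ be any mechanism, and let $M$ satisfy $N$ constraints exactly. Let $R$ be $K$ followed by Algorithm 1, with $S$ as in (3). Then:

1. $R$ has every differential privacy guarantee that $K$ has.
2. $R$ satisfies all $N$ constraints with slack $(\eta,\tau)$.
3. $\mathrm{err}(R)\le\mathrm{err}(K)+3S\,\big(\mathrm{err}(K)+\mathrm{err}(M)\big)$.
4. In the Euclidean case, $\mathrm{rms}(R)\le\mathrm{rms}(K)+5\sqrt S\,\big(\mathrm{rms}(K)+\mathrm{rms}(M)\big)$.

*Proof.* Statement 1 holds because $R$ is a post-processing of $K$.

For statement 2, fix a constraint and an output $o$, and let $p(o)=\mathbf P[\text{valid},\,Y_0=o]$. Given $K(X)$, the algorithm's draws are independent of $X$. We may therefore replace $g(X)$ by $h(K(X))$ in an expectation over any event defined by those draws.

In round 0 we have $K(X)=Y_J$. By Lemma 5, $J$ is uniform and independent of the walk, which has law $\mathbf P$. Hence
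$$
\mathbb E\big[g(X);\ o\text{ is returned in round }0\big]
=\mathbf E\Big[\frac1S\sum_{t=1}^Sh(Y_t);\ \text{valid},\ Y_0=o\Big]\le\frac\tau2\,p(o),
$$
by Lemma 4 and (3).

By Lemma 5, the probability that $o$ is returned in a later round is at most
$$\sum_{k\ge1}(\tau/3)^k\,p(o)\le\frac\tau2\,p(o).$$
Since $g\le1$, adding the two contributions gives
$$\mathbb E[g(X);\,R(X)=o]\le\tau\,p(o)\le\tau\Pr[R(X)=o].$$
The last inequality holds because round 0 alone returns $o$ with probability $p(o)$. This proves statement 2.

For statements 3 and 4, let $\Delta_k$ be the distance that the answer moves in round $k$, with $\Delta_k=0$ if the round does not occur. The final error is at most the error of $K$ plus $\sum_k\Delta_k$. A round moves the answer from $\hat Y_J$ to $\hat Y_0$ or $\hat Y_S$. By Lemmas 5 and 2, and since $2\theta\le1/3$,
$$\mathbb E\,\Delta_k\le3^{-k}\,\frac1S\sum_{j=1}^S\mathbf E\big[d(\hat Y_0,\hat Y_j)+d(\hat Y_j,\hat Y_S)\big]\le3^{-k}\cdot2S\big(\mathrm{err}(K)+\mathrm{err}(M)\big).$$
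Summing over $k$ proves statement 3.

The same argument with squared distances gives
$$\mathbb E\,\Delta_k^2\le3^{-k}\cdot4S\big(\mathrm{rms}(K)+\mathrm{rms}(M)\big)^2.$$
Statement 4 follows from Minkowski's inequality and $2/(1-3^{-1/2})<5$. ∎

Taking $\tau=\eta f_{\min}$, where $f_{\min}=\min_if'_i>0$, answers the question of Example 1.

**Corollary 1.** If $K$ is $(\varepsilon,\delta)$-differentially private and $M$ is $F'$-private, then some $(\varepsilon,\delta)$-differentially private mechanism meets the thresholds $(1+2\eta)f'_i$ on every output of positive probability. Its error is
$$O\!\left(\frac{\log\big(nm/(\eta f_{\min})\big)}{\eta^2f_{\min}}\right)\big(\mathrm{err}(K)+\mathrm{err}(M)\big).$$

By Theorem 1, the factor $\log n$ is necessary.

**Remark 1.** Algorithm 1 needs $K$, $M$, samplers for their posteriors, and the posterior probabilities of the events $A$ and $C$ under $K$. It makes $O(S)$ sampling calls and $O(NS)$ probability evaluations in expectation under the prior. We do not claim that these operations are efficient for every prior.

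**Remark 2.** The proof uses no privacy property of $K$. It therefore applies to local differential privacy and to any other requirement preserved by post-processing. It also applies when $K$ returns the exact answer. Thus a publisher who sees only the query answer can come within a factor $3S$ of one who sees the whole table.

### 5.3 Accuracy on Every Table

Theorem 3 averages the error over the adversary's prior. The next theorem gives accuracy on every table, including tables that the prior excludes.

**Theorem 4 (Accuracy on every table).** Let $0<\theta<1$. Suppose that on every table, $K$ has error above $\alpha$ with probability at most $\theta$, and $M$ has error above $\beta$ with probability at most $\theta$. Let $S=\lceil4\ln(N/\theta)/(\eta\tau)\rceil$.

Then some post-processing of $K$ satisfies the constraints with slack $(\eta,\tau)$. On every table, its error is at most $\alpha+2S(\alpha+\beta)$ except with probability $7S\theta/\tau$.

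*Proof.* Call a walk *regular* if it is valid and each step moves the answer by at most $2(\alpha+\beta)$. By Lemma 3 and the triangle inequality in Lemma 2,
$$p:=\mathbf P[\text{not regular}]\le2\theta+4S\theta\le6S\theta.$$

Let $R_0$ run Lines 2 and 3 once on the output $y$ of $K$. It returns $(Y_0,0)$ if the walk is regular. It returns $(y,1)$ if the walk is not regular or if $\nu(y)=0$. Its answer is always within $2S(\alpha+\beta)$ of $\hat y$.

Let $\sigma$ be the law of $R_0(X)$ conditioned on its second component being 1, and let $\kappa=\min\{1,p/\tau\}$. With probability $\kappa$, our mechanism ignores its input and samples from $\sigma$. Otherwise it runs $R_0$. (If $p=0$, then $\sigma$ is not needed.) On any table, the accuracy bound fails with probability at most $\theta+\kappa\le7S\theta/\tau$.

For outputs $(o,0)$, the round-0 calculation in Theorem 3 and Lemma 4 bound the posterior mean of $g$ by $\tau$.

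For outputs $(o,1)$, note that $\mathbb E\,g(X)\le0$, by averaging the guarantee of $M$ over its outputs. This settles the case $\kappa=1$. If $\kappa<1$, then
$$\mathbb E[g(X);\ \text{output }(o,1)]\le p\,\sigma(o,1)=\tau\kappa\,\sigma(o,1)\le\tau\Pr[\text{output }(o,1)].\qquad∎$$

## 6. Handling Auxiliary Information

We model a source of auxiliary information as a partition of $\Omega$ into at most $L$ cells. The adversary learns which cell contains $X$. The publisher may need to allow for many sources without knowing which one will be used.

Protecting a sensitive event $B$ at threshold $f_B$ in a cell $C$ is the constraint $(B\cap C,C,f_B)$. Let $N$ count all protected pairs $(B,C)$, and let $f_{\min}>0$ be the least threshold.

**Corollary 2 (Auxiliary information).** Let $0<\zeta<1$. If $M$ satisfies these constraints exactly, then some post-processing of $K$ has error
$$O\!\left(\frac{L}{\eta^2f_{\min}\zeta}\,\log\frac{NL}{\eta f_{\min}\zeta}\right)\big(\mathrm{err}(K)+\mathrm{err}(M)\big)$$
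and the following property. For every output $o$ and every source, with probability at least $1-\zeta$ given $o$, the cell $C$ containing $X$ satisfies
$$\Pr[B\mid o,C]\le(1+2\eta)f_B\quad\text{for all protected pairs }(B,C).$$

*Proof.* Apply Theorem 3 with $\tau=\eta f_{\min}\zeta/L$. The cells with $\Pr[C\mid o]<\zeta/L$ have total posterior probability at most $\zeta$. For every other cell, dividing the constraint by $\Pr[C\mid o]$ gives
$$\Pr[B\mid o,C]\le(1+\eta)f_B+\tau L/\zeta\le(1+2\eta)f_B.\qquad∎$$

The adversary may choose the source after seeing the output. Two cases are worth noting.

**Corruption.** Learning the $SA$ values of $q$ records gives $L=m^q$ and $N\le(nm)^{q+1}$. For fixed $q$, $m$, thresholds and slack, the factor is $O(\zeta^{-1}\log(n/\zeta))$. Theorem 2 shows that the exception of probability $\zeta$ cannot be removed, even for $q=1$.

**Several priors.** Given $L$ priors, include in the world a uniform index specifying the prior from which the table is drawn. Treat this index as the auxiliary information, with cells $C_1,\dots,C_L$. Under prior $j$, the outputs with $\Pr[C_j\mid o]<\zeta/L$ have probability at most $\zeta$. So one release protects against all $L$ adversaries, each with failure probability at most $\zeta$. Here the error is averaged over the priors. Theorem 4 gives the corresponding statement for every table.

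## 7. Optimality

This section shows that no differentially private mechanism, however constructed, improves the factor in Theorem 3 by more than a constant in the worst case. Fix integers $\ell\ge2$ and $L\ge1$, and a number $0<\eta\le1/20$. Put
$$\tau=\frac\eta{L\ell},\qquad\gamma=20\eta,\qquad b=\left\lfloor\frac{\ell\ln N}{4\gamma^2}\right\rfloor,$$
where $N\ge c_0\tau^{-9}$ for a sufficiently large absolute constant $c_0$. Write $[k]=\{1,\dots,k\}$.

### 7.1 Choosing the Sensitive Events

For a probability distribution $q$ on $[b]\times[\ell]$ and a vector $a\in[\ell]^b$, write $q(a)=\sum_{c=1}^bq(c,a_c)$.

We use the net theorem of Haussler and Welzl [11]. For a family of subsets of a finite set with VC dimension at most $v$, some $O((v/p)\log(v/p))$ points meet every member whose density is at least $p$, where $0<p\le1/2$.

**Lemma 6 (A small test family).** There is $\mathcal A\subseteq[\ell]^b$ with $|\mathcal A|\le N/L$ and the following property. If a distribution $q$ has $q(u)\ge3/4$ for some $u\in[\ell]^b$, then $q(a)>(1+5\eta)/\ell$ for some $a\in\mathcal A$.

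*Proof.* Fix such $q$ and $u$, and let $H_q=\{a:q(a)>(1+\gamma/4)/\ell\}$. We first bound its density.

Let $\mu$ be the product distribution in which $a_c=u_c$ with probability $(1+\gamma)/\ell$, and each other value has probability $(1-\gamma/(\ell-1))/\ell$. Then
$$\mathbb E_\mu\,q(a)\ge\frac34\cdot\frac{1+\gamma}\ell+\frac14\cdot\frac{1-\gamma}\ell=\frac{1+\gamma/2}\ell.$$
Since $q(a)\le1$, it follows that $\mu(H_q)\ge\gamma/(4\ell)$.

Under the uniform distribution, the likelihood ratio of $\mu$ has second moment
$$\Big(1+\frac{\gamma^2}{\ell-1}\Big)^b\le e^{2\gamma^2b/\ell}\le\sqrt N.$$
By the Cauchy–Schwarz inequality, $H_q$ has density at least $p=\gamma^2/(16\ell^2\sqrt N)$.

Encode $a$ by the indicator vector of $\{(c,a_c):c\in[b]\}$. The sets $H_q$ are then cut out by half-spaces in $\mathbb R^{b\ell}$, so their VC dimension is at most $b\ell+1$. The net theorem gives a set $\mathcal A$ that meets all of them, with
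$$L|\mathcal A|=O\big(L(\ell/\gamma)^4\sqrt N\ln^2N\big)=O\big(\tau^{-4}\sqrt N\ln^2N\big)=O\big(c_0^{-4/9}N^{17/18}\ln^2N\big).$$
This is at most $N$ when $c_0$ is large enough. ∎

### 7.2 The Matching Lower Bound

**Theorem 5 (Optimality).** For every $0<\varepsilon\le1$ there are a prior, a histogram query, a number $w\ge1$, and at most $N$ constraints with the following properties. Every constraint has threshold $1/\ell$, and the events $C$ are the $L$ cells of one partition. The metric for $\mathrm{err}$ is total absolute error, and $c_1>0$ is an absolute constant.

1. An $\varepsilon$-differentially private $K$ has $\mathrm{err}(K),\mathrm{rms}(K)\le w$.
2. A mechanism $M$ satisfies the constraints exactly and has $\mathrm{err}(M),\mathrm{rms}(M)\le2w$.
3. Every $(1,1/20)$-differentially private $R$ that satisfies them with slack $(\eta,\tau)$ has
$$\mathrm{err}(R)\ge c_1w\,\frac{\ln N}{\eta\tau},\qquad \mathrm{rms}(R)\ge c_1w\sqrt{\frac{\ln N}{\eta\tau}}.$$

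*Proof.* There are $L$ regions with $b$ communities each. The total number of communities is
$$D=Lb\ge\frac{L\ell\ln N}{8\gamma^2}=\frac{\ln N}{3200\,\eta\tau}.$$
Community $i\in[L]\times[b]$ has an independent uniform value $v_i\in[\ell]$. It contributes $w=\lceil3D\ell/\varepsilon\rceil$ records equal to $(i,v_i)$. Alice belongs to an independent uniform community $I$ and contributes one more record, $(I,v_I)$. The query is the histogram of the $D\ell$ possible records.

For $r\in[L]$ and $a\in\mathcal A$, let $C_r$ be the event that Alice is in region $r$. Let $A_{r,a}$ be the event that her record is $((r,c),a_c)$ for some $c$. The constraints are $(A_{r,a},C_r,1/\ell)$.

The geometric mechanism proves statement 1, by (1).

For statement 2, let $M$ publish $I$ and all counts outside community $I$, and answer zero inside it. Its error is $w+1$ in both norms. Given its output, $v_I$ is still uniform, so every constraint holds with equality.

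For statement 3, let $u_i$ be a value with the largest count reported by $R$ in community $i$. Call $i$ *misread* if $u_i\ne v_i$. A misread community contributes at least $w$ to the total absolute error and at least $w^2/2$ to the squared error. It suffices to show that the expected fraction of misread communities exceeds $1/60$. Suppose that it does not.

The tables $(v,i)$ and $(v,j)$ differ only in Alice's record. Thus
$$\Pr[i\text{ is misread on }(v,i)]\le e\,\Pr[i\text{ is misread on }(v,j)]+1/20.$$
Averaging over $v,i,j$ gives $\Pr[I\text{ is misread}]\le e/60+1/20<1/10$.

Let $o$ be the output and $r$ Alice's region. By Markov's inequality, $\Pr[I\text{ is misread}\mid o,C_r]\le1/4$ with probability at least 0.6. Also, $\Pr[C_r\mid o]\ge1/(4L)$ with probability at least 0.75. So both hold with probability at least 0.35. Fix such a pair $(o,r)$.

Let $q(c,x)$ be the probability that Alice's record is $((r,c),x)$, given $o$ and $C_r$. Then $\sum_cq(c,u_{(r,c)})\ge3/4$. Lemma 6 gives $a\in\mathcal A$ with $\Pr[A_{r,a}\mid o,C_r]>(1+5\eta)/\ell$. Therefore
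$$\Pr[A_{r,a}\mid o]>\frac{1+\eta}\ell\Pr[C_r\mid o]+\frac{4\eta}\ell\cdot\frac1{4L}=\frac{1+\eta}\ell\Pr[C_r\mid o]+\tau.$$
This contradicts the assumption on $R$. ∎

**Corollary 3 (The price of having both).** For $0<\tau\le\eta\le1/40$ and $N\ge c_0\tau^{-9}$,
$$\mathrm{Price}(N,\eta,\tau)=\Theta\!\left(\frac{\log N}{\eta\tau}\right).$$
For root mean squared Euclidean error, the price is the square root of this, up to constants.

*Proof.* The upper bounds follow from Theorem 3, since $\ln(6N/\tau)=O(\ln N)$. For the lower bounds, apply Theorem 5 with $L=1$, $\ell=\max\{2,\lceil\eta/\tau\rceil\}$, and relative slack $\ell\tau$, which lies in $[\eta,2\eta]$. ∎

**Remark 3.** The violation in the proof of Theorem 5 occurs with probability at least 0.35. Hence, for fixed $\zeta\le1/3$, the factor $L\log N/(\eta^2f_{\min})$ in Corollary 2 is also optimal. In the worst case, each further bit of auxiliary information doubles the price.

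**Remark 4.** The sensitive events in Theorem 5 say that Alice's record lies in a given category. For thresholds on single $SA$ values, Theorem 1 shows that Corollary 1 is optimal in $n$. We have not determined the best dependence on $\eta$ and $f_{\min}$ in that narrower setting.

## 8. Conclusion

Differential privacy does not provide inferential privacy, and it can make inferential privacy more expensive. Against a specified adversary, the worst-case extra cost is logarithmic in the number of sensitive facts. This bound is attained by post-processing an existing differentially private release. The cost grows linearly with the number of possible values of the adversary's auxiliary information. If even rare auxiliary facts must be covered without exception, the publisher may have to choose between the two requirements.
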